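# Client Drift as an Instrument in Federated Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated instrumental variable (IV) analysis has been posed as a zero-sum game between a response model and a shared critic, to be solved by federated gradient descent ascent (FedGDA). With several local steps and constant learning rates, FedGDA misses the solution of the game, and existing analyses count this gap as an error. We ask which of the two points is the better estimator of the causal parameter. We show that FedGDA fits the separate moment conditions of all clients, whereas the game sees only their average. Two local steps can therefore recover a parameter that the game cannot identify with any critic. For large clients, the asymptotic precision of FedGDA is at least an explicit convex combination of the game's precision and the optimal one, up to a factor that tends to one as the learning-rate ratio grows. This bound is sharp, does not require similar clients, and holds locally for neural critics. For many small clients and linear models, FedGDA is consistent in general if and only if no record is used twice within a round. Two records per client already suffice to improve strictly on the game.

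## 1 Introduction

Federated learning (McMahan et al., 2017) lets institutions fit a common model while their records stay on site. When the treatment is confounded, fitting a causal model calls for instrumental variables. Geetika, Tyagi and Chatterjee (2025) brought the two together. They average the DeepGMM games of Bennett et al. (2019) over the clients and solve the resulting game by FedGDA. In each round the clients take $R$ local descent ascent steps, and the server averages both players.

For example, suppose that several hospitals randomize a reminder to prescribe a drug. The drug acts in the same way everywhere, but the reminder does not: it raises prescriptions at one hospital, is ignored at another, and backfires at a third. A critic shared by all hospitals sees the average effect of the reminder, which may be zero. During the local steps, however, each hospital's copy of the critic moves towards that hospital's own data.

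This movement is called *client drift* (Karimireddy et al., 2020). In federated minimax optimization it is either bounded as an error term or removed by a correction. Geetika et al. study limit points after sending the learning rates to zero, which also removes it. To our knowledge, the following questions have not been asked.

- **(A)** Which estimator does FedGDA compute when the drift is left in?
- **(B)** Is it statistically worse or better than the exact solution of the game?
- **(C)** Does the answer change when every client holds only a few records?

We answer them as follows.

1. In linear models, FedGDA converges globally to a near-minimizer of an explicit generalized method of moments (GMM) criterion. For $R\ge2$, this criterion vanishes only if the moment conditions of every client hold (Theorem 1). The game itself can fail to identify the parameter with any architecture (Proposition 1).
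2. We give a sharp bound on the asymptotic variance of FedGDA. For a large learning-rate ratio, it places FedGDA between the game and optimal GMM on all client moments, for every $R$ (Theorem 2).
3. With many small clients, a mini-batch schedule is consistent in general exactly when its batches are disjoint (Theorem 3).
4. With one local epoch per round, the efficiency gain survives at any growth rate of the number of clients, and a strict gain is available with two records per client (Theorem 4).

### 1.1 Related work

Deng and Mahdavi (2021) and Sharma et al. (2022) bound the optimization error of local descent ascent. Sun and Wei (2022) show that its constant-step fixed points need not solve the game and restore exactness by gradient tracking. Hou et al. (2021) use control variates for the same purpose. Yashwanth et al. (2026) study a different algorithm, in which the maximizing variables are never averaged.

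For quadratic minimization, Charles and Konečný (2021) show that local updates optimize a surrogate loss, and Wang (2026) determines the worst-case displacement of its minimizer. The surrogate viewpoint is theirs. Our matrix $D_i$ below is a normalized form of the distortion matrix of Charles and Konečný, who also use the independence of mini-batches to compute expected updates.

Econometricians know that variation in instrument strength across groups carries information (Huntington-Klein, 2020; Abadie et al., 2024). They also know that many instruments cause bias (Bekker, 1994), which can be reduced by shrinkage (Okui, 2011) or by the jackknife (Angrist et al., 1999). When all clients have the same scalar moment covariance, our criterion has the form of Okui's, with client-by-instrument interactions as the supplementary instruments. With large clients, optimal GMM precision can also be reached by explicit weighting (Hansen, 1982; Gu and Chen, 2022).

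Two things are new here:

- **(a)** Unmodified FedGDA performs this shrinkage on its own, and with one local epoch it also performs the jackknife.
- **(b)** We order the sampling variances of the drifted and the exact solution. The proof rests on two properties of a communication round, a time-reversal symmetry and an energy inequality, which hold even when the clients' matrices do not commute.

## 2 Preliminaries

Client $i\in[N]$ holds $n_i$ i.i.d. records of a treatment $X^i$, an outcome $Y^i$ and an instrument $Z^i$, independently of the other clients. The clients share a causal parameter $\theta_0\in\mathbb R^d$:
$$Y^i=g(X^i;\theta_0)+\epsilon^i,\qquad \mathbb E[\epsilon^i\mid Z^i]=0 .$$
All other aspects of their distributions may differ. Put $n=\sum_i n_i$. We write $\mathbb E_i$, or a bar, for the average over clients with weights $p_i=n_i/n$. In Section 4.3 it denotes the expectation over a population of clients.

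The critic has a linear output layer: $f(z;\tau)=a^\top\phi(z;w)$, with $\tau=(a,w)$ and $a\in\mathbb R^m$. We call the setting *linear* if there are no hidden weights $w$ and $g(x;\theta)=\theta^\top\chi(x)$ for a fixed feature map $\chi$. With $\phi$ evaluated at the initial hidden weights $w_1$, define
$$G_i=\mathbb E\big[\phi(Z^i)\nabla_\theta g(X^i;\theta_0)^\top\big],\qquad C_i=\mathbb E\big[\phi(Z^i)\phi(Z^i)^\top(\epsilon^i)^2\big],$$
$$\mathcal I_{\rm game}=\bar G^\top\bar C^{-1}\bar G,\qquad \mathcal I_{\rm all}=\mathbb E_i\big[G_i^\top C_i^{-1}G_i\big].$$
By Hansen (1982), optimally weighted GMM on the $m$ averaged moments has asymptotic variance $\mathcal I_{\rm game}^{-1}$. On all $Nm$ client moments it has variance $\mathcal I_{\rm all}^{-1}$, the least possible for a GMM estimator based on them.

We write $|v|_M^2=v^\top Mv$, and $\preceq$ is the positive semidefinite order.

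## 3 The Moment Criterion of Federated Gradient Descent Ascent

### 3.1 The Federated Game and the FedGDA Algorithm

Let $\mathbb E_S$ be the mean over a batch $S$ of records. The DeepGMM payoff is
$$U_{\tilde\theta}(\theta,\tau;S)=\mathbb E_S\Big[f(Z;\tau)\big(Y-g(X;\theta)\big)-\tfrac14f(Z;\tau)^2\big(Y-g(X;\tilde\theta)\big)^2\Big].$$
The reference value $\tilde\theta$ is held fixed when gradients are taken. With $U^i$ the payoff on all records of client $i$, the federated game is $\min_\theta\max_\tau\mathbb E_iU^i$.

In round $t$ of FedGDA, each client starts from the server state $(\theta_t,\tau_t)$. For $r=0,\dots,R-1$ it makes the simultaneous updates
$$\theta\leftarrow\theta-\alpha\nabla_\theta U_{\tilde\theta}(\theta,\tau;S_r),\qquad \tau\leftarrow\tau+\eta\nabla_\tau U_{\tilde\theta}(\theta,\tau;S_r),\qquad \alpha=\eta/\gamma .$$
The server then averages the final states with weights $p_i$. The *schedule* $S_0,\dots,S_{R-1}$ is the same in every round. It is *full-batch* if each $S_r$ contains all of the client's records, and *single-epoch* if the $S_r$ partition them into equal parts.

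**Assumption 1 (Learning rates).** For some $\mu\in(0,1]$, every client satisfies $\mu I\preceq B_i:=\frac\eta2C_i\preceq I$. Moreover,
$$\kappa:=2\alpha R\,\sup_i\|G_i^\top C_i^{-1}G_i\|<\frac\delta6,\qquad\text{where }\delta:=1-(1-\mu)^R .$$

The second condition holds for all large $\gamma$, and $\kappa\to0$ as $\gamma\to\infty$. This is the two-timescale regime of Jin et al. (2020), which Geetika et al. also use. Define
$$\lambda_R=1-\frac1R\sum_{r=0}^{R-1}(1-\mu)^r,\qquad \mathcal I_R=(1-\lambda_R)\,\mathcal I_{\rm game}+\lambda_R\,\mathcal I_{\rm all}.$$
Then $\lambda_1=0$, $\lambda_2=\mu/2$, and $\lambda_R$ increases to $1$.

**Assumption 2 (Joint relevance).** $\mathcal I_R\succ0$.

For $R\ge2$ this says only that $\mathcal I_{\rm all}\succ0$. Neither a single client nor the game has to identify $\theta_0$. We do not require the clients' gradients or Hessians to be close.

### 3.2 The Implicit Criterion

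In the linear setting with $\tilde\theta$ fixed, both empirical and expected payoffs have the form
$$U^i(\theta,a)=a^\top\psi_i(\theta)-\tfrac14a^\top C_ia,\qquad \psi_i(\theta)=\psi_i(0)-G_i\theta . \tag{1}$$
In Lemma 1 and Theorem 1, $G_i$ and $C_i$ denote the coefficients of any such payoffs. A shared critic and separate critics lead, respectively, to
$$\Psi_{\rm game}=\max_a\mathbb E_iU^i=|\bar\psi|^2_{\bar C^{-1}}\ \le\ \Psi_{\rm all}=\mathbb E_i\max_aU^i=\mathbb E_i|\psi_i|^2_{C_i^{-1}} .$$
Put $D_i=\frac1R\sum_{r=0}^{R-1}(I-B_i)^r$ and define
$$\Psi_R(\theta)=\Psi_{\rm all}(\theta)-\min_{v\in\mathbb R^m}\mathbb E_i\big|C_i^{-1}\psi_i(\theta)-v\big|^2_{C_iD_i}. \tag{2}$$

**Lemma 1.** *Under Assumption 1, $\Psi_1=\Psi_{\rm game}$ and*
$$(1-\lambda_R)\Psi_{\rm game}+\lambda_R\Psi_{\rm all}\le\Psi_R\le\Psi_{\rm all}.$$

*Proof.* If every $D_i$ is replaced by $I$, the minimum in (2) equals $\Psi_{\rm all}-\Psi_{\rm game}$. In general, $D_i$ commutes with $C_i$ and $0\prec D_i\preceq(1-\lambda_R)I$. The minimum therefore lies between $0$ and $(1-\lambda_R)(\Psi_{\rm all}-\Psi_{\rm game})$. ∎

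## 4 FedGDA as an Estimator

### 4.1 Limit Points and Identification

**Theorem 1 (Limit point).** *Under Assumptions 1 and 2, FedGDA on the payoffs (1) converges geometrically, from every starting point, to one and the same limit $(\hat\theta,\hat a)$. This limit satisfies*
$$\Psi_R(\hat\theta)\le\Big(1+\frac{\kappa^2}{(1-2\kappa)^2}\Big)\min_\theta\Psi_R(\theta).$$
*In particular, if $\psi_i(\theta_0)=0$ for all $i$, then $\hat\theta=\theta_0$.*

Appendix B.1 contains the proof. A richer critic cannot substitute for the local steps, as the next result shows.

**Proposition 1.** *There are two models, with $\theta_0=0$ and $\theta_0=1$, whose expected federated payoffs coincide for every critic and response architecture. Both have $\mathcal I_{\rm all}=1$ for $g(x;\theta)=\theta x$ and $\phi(z)=z$.*

*Proof.* Take two equally weighted client types $s=\pm1$. Let $Z$ and $W$ be independent uniform signs, and let $X=sZ+W$. In the first model $Y=W$. In the second, $Y=X-W=sZ$. In both, the instrument is valid, $G_i=s$ and $C_i=1$.

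After pooling over $s$, the variables $Z$, $sZ$ and $W$ are independent uniform signs. Exchanging the last two turns one model into the other. The pooled laws of $(X,Y,Z)$ thus agree, and the expected federated payoff depends only on this law. ∎

**Remark 1.** In this example with $R=2$, one round on the expected payoffs multiplies $\theta-\theta_0$ by exactly $1-\alpha\eta$. The effect is of second order in the learning rates, so it does not appear in the continuous-time flow studied by Geetika et al.

### 4.2 Efficiency

We now allow a nonlinear response and a neural critic, all of whose layers are trained. The number of clients and the weights $p_i>0$ are fixed, and $n\to\infty$. Following the practice described by Geetika et al., round $t$ uses $\tilde\theta=\theta_t$.

**Assumption 3 (Smoothness).** The outcomes are bounded. On a ball around $(\theta_0,w_1)$, the maps $g(X^i;\cdot)$ and $\phi(Z^i;\cdot)$ are twice continuously differentiable. They and their first two derivatives are almost surely bounded there by a constant.

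The initial hidden weights $w_1$ are deterministic, while $(\theta_1,a_1)$ may depend on the data. The Hessian of the payoff in $\tau$ may be singular.

**Theorem 2 (Efficiency).** *Let Assumptions 1–3 hold. Run FedGDA with the full-batch or the single-epoch schedule up to round $T$, where $T/\log n\to\infty$ and $T/n\to0$.*

1. *There is a fixed neighbourhood of $(\theta_0,0)$ such that $\theta_T-\theta_0=O_p(n^{-1/2})$ whenever $(\theta_1,a_1)$ lies in it.*
2. *If $(\theta_1,a_1)\to(\theta_0,0)$ in probability, then $\sqrt n(\theta_T-\theta_0)\Rightarrow\mathcal N(0,V)$, where*
$$\mathcal I_{\rm all}^{-1}\ \preceq\ V\ \preceq\ \frac1{(1-2\kappa)^2}\Big[(1-\lambda_R)\,\mathcal I_{\rm game}+\lambda_R\,\mathcal I_{\rm all}\Big]^{-1}. \tag{3}$$
3. *If $R=1$, then $V=\mathcal I_{\rm game}^{-1}$. If $\mu=1$ and the schedule is single-epoch, then $V\to\mathcal I_R^{-1}$ as $\gamma\to\infty$. The upper bound is thus sharp in this limit for every $R$.*

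The proof is in Appendix B.2. A start suitable for part 2 is obtained by running part 1 and resetting the critic to $(0,w_1)$.

**Remark 2.** The case $R=1$ is centralized descent ascent on the pooled data. For fixed features, its variance $\mathcal I_{\rm game}^{-1}$ is also that of the exact solution of the game, and hence of any drift-corrected method that finds this solution. By (3), FedGDA loses at most the factor $(1-2\kappa)^{-2}$ against these methods. If $0\prec\mathcal I_{\rm game}\prec\mathcal I_{\rm all}$, it is strictly better for every $R\ge2$ and all large $\gamma$. As $R\to\infty$ and $\kappa\to0$, it attains $\mathcal I_{\rm all}^{-1}$. For neural critics, all these comparisons are at the same features $\phi(\cdot\,;w_1)$.

**Remark 3.** Some restriction on $\kappa$ is necessary, because drift in $\theta$ can be harmful. In (1), take two equally weighted clients with $C_i=1$, $G_1=1$ and $G_2=\varepsilon\in(0,1)$, and let $\eta=1$ and $\alpha=1/25$. Each local iteration then has both eigenvalues in $(\frac12,1)$. As $R\to\infty$, a round returns the average of the two local solutions. Its variance is $(1+\varepsilon^{-2})/2$, whereas $\mathcal I_{\rm game}^{-1}<4$.

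### 4.3 Many Small Clients

**Assumption 4 (Client population).** The setting is linear, and $Y$, $\chi(X)$ and $\phi(Z)$ are bounded by a constant. The clients' distributions are drawn i.i.d. from a fixed population, and each client draws $n_0$ i.i.d. records from its distribution. All clients use the same schedule $S_0,\dots,S_{R-1}\subset[n_0]$, with batches of size $b$. The reference $\tilde\theta$ is constant during the run, may depend on the data, and converges in probability to a constant $\theta_{\rm ref}$ as $N\to\infty$.

Here $C_i$ is defined with the residual at $\theta_{\rm ref}$ in place of $\epsilon^i$.

**Theorem 3 (Consistency).** *Fix $R\ge2$, $\eta$, $\gamma$, $n_0$ and the schedule, and let $N\to\infty$.*

1. *Suppose that the batches are pairwise disjoint. In every model satisfying Assumptions 1, 2 and 4, with probability tending to one, FedGDA converges from every start to a single limit. Its component $\hat\theta$ satisfies $\hat\theta-\theta_0=O_p(N^{-1/2})$.*
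2. *Suppose that two batches intersect. Then some model satisfying the same assumptions, with identically distributed clients, makes the limit of FedGDA inconsistent while the solution of the game is consistent.*

Part 1 covers $R=n_0=2$. This is minimal: with one record per client, the two models of Proposition 1 generate the same data distribution. Part 1 also allows $\theta_{\rm ref}\ne\theta_0$, so a first run supplies the consistent reference needed next.

**Theorem 4 (Efficiency with small clients).** *Let Assumption 4 hold with $\theta_{\rm ref}=\theta_0$ and the single-epoch schedule, so that $n=NRb$.*

1. *Under Assumptions 1 and 2, there are a matrix $V$ satisfying (3), a constant $c$, and matrices $V_b$ with $V\preceq V_b\preceq V+(c/b)I$, such that for every sequence $b=b_N\ge1$,*
$$\sqrt n\,V_b^{-1/2}(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I)\qquad(N\to\infty).$$
2. *Let $R\ge2$, $C_i\succeq c_0I\succ0$ and $0\prec\mathcal I_{\rm game}\prec\mathcal I_{\rm all}$. There is $\eta_0>0$ such that, for $\eta\le\eta_0$ and $\gamma\ge1/\eta$, Assumptions 1 and 2 hold and*
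$$V_b\prec\mathcal I_{\rm game}^{-1}\qquad\text{for every }b\ge1 .$$

Appendices B.3 and B.4 prove these theorems. The solution of the game still has variance $\mathcal I_{\rm game}^{-1}$ in this regime, since the vectors $\phi(Z)\epsilon$ of different records are uncorrelated.

**Remark 4.** The update of $\theta$ multiplies the treatments in the current batch by a critic fitted to the residuals in earlier batches. If a record occurs in both, its treatment is multiplied by its own residual, and confounding returns. Disjoint batches omit these products, as jackknife IV does. Reuse across rounds causes no inconsistency, because it passes through an average over $N$ clients.

## 5 A Worked Example

Let $d=m=1$, $C_i=1$ and $\eta=1$, so that $\mu=\frac12$. Suppose that the instrument works at one hospital in five, with $G_i=5$ there and $G_i=0$ elsewhere. Then $\mathcal I_{\rm game}^{-1}=1$ and $\mathcal I_{\rm all}^{-1}=0.2$.

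In the notation of Appendix A, $(\mathcal K\Gamma)^i_r=1+(1-2^{-r})(G_i-1)$. As $\gamma\to\infty$, the variances in Theorem 2 therefore become
$$V_{\rm full}=\frac{1+4\lambda_R^2}{(1+4\lambda_R)^2},\qquad V_{\rm epoch}=\frac{1+\frac4R\sum_{r<R}(1-2^{-r})^2}{(1+4\lambda_R)^2}.$$
The table evaluates these formulas; no simulation is involved.

| Local steps $R$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Full-batch | 1 | 0.313 | 0.218 | 0.203 |
| Single-epoch | 1 | 0.375 | 0.264 | 0.229 |
| Upper bound $\mathcal I_R^{-1}$ | 1 | 0.500 | 0.320 | 0.250 |

With two full-batch local steps, correcting the drift would more than triple the variance.

## An Open Problem

Theorem 2 is local: the critic's features move by $o_p(1)$ during the run that determines the limit law. From a distant start, local steps also change which features are learned. We do not know whether FedGDA remains at least as efficient as centralized descent ascent when each is evaluated at its own learned features.

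## References

- Abadie, A., Gu, J. and Shen, S. (2024). Instrumental variable estimation with first-stage heterogeneity. *J. Econometrics* 240.
- Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. *J. Applied Econometrics* 14.
- Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.
- Bennett, A., Kallus, N. and Schnabel, T. (2019). Deep generalized method of moments for instrumental variable analysis. *NeurIPS*.
- Charles, Z. and Konečný, J. (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*.
- Deng, Y. and Mahdavi, M. (2021). Local stochastic gradient descent ascent: convergence analysis and communication efficiency. *AISTATS*.
- Geetika, Tyagi, S. and Chatterjee, B. (2025). Federated instrumental variable analysis via federated generalized method of moments. arXiv:2505.21012.
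- Gu, J. and Chen, S. (2022). Weighted distributed estimation under heterogeneity. arXiv:2209.06482.
- Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50.
- Hou, C., Thekumparampil, K., Fanti, G. and Oh, S. (2021). Efficient algorithms for federated saddle point optimization. arXiv:2102.06333.
- Huntington-Klein, N. (2020). Instruments with heterogeneous effects: bias, monotonicity, and localness. *J. Causal Inference* 8.
- Jin, C., Netrapalli, P. and Jordan, M. (2020). What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*.
- Karimireddy, S. P. et al. (2020). SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*.
- McMahan, B. et al. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Okui, R. (2011). Instrumental variable estimation in the presence of many moment conditions. *J. Econometrics* 165.
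- Sharma, P., Panda, R., Joshi, G. and Varshney, P. (2022). Federated minimax optimization: improved convergence analyses and algorithms. *ICML*.
- Sun, Z. and Wei, E. (2022). A communication-efficient algorithm with linear convergence for federated minimax learning. *NeurIPS*.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wang, M. (2026). Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057.
- Yashwanth, M., Ghosh, S., Bulusu, S. and Chakraborty, A. (2026). Personalized projected ascent for federated Stackelberg optimization. arXiv:2610.21295.

# Appendix

## A One Round of FedGDA

Assumptions 1 and 2 hold throughout this appendix. The arguments apply both to finitely many clients and to a population.

### A.1 The Critic

Let $\mathcal H$ be the Hilbert space of arrays $y=(y^i_r)$, with $0\le r<R$ and $y_r^i\in\mathbb R^m$, under the inner product
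$$\langle y,y'\rangle=\mathbb E_i\,\frac1R\sum_r (y_r^i)^\top {y'}_r^i .$$
An array is *static* if it does not depend on $r$. Let $\Pi$ be the orthogonal projection onto static arrays. Let $\mathcal T$ be the time reversal $(\mathcal Ty)^i_r=y^i_{R-1-r}$, which is a self-adjoint isometry.

Put $Q_i=I-B_i$. Given $v\in\mathbb R^m$ and $y\in\mathcal H$, consider
$$u_0^i=C_i^{1/2}v,\qquad u^i_{r+1}=Q_iu^i_r+B_iy^i_r,\qquad v^+=\mathbb E_i\big[C_i^{-1/2}u_R^i\big]. \tag{4}$$
The array $u=(u_r^i)_{r<R}$ equals $\mathcal Jv+\mathcal K_0y$, where
$$(\mathcal Jv)^i_r=Q_i^rC_i^{1/2}v,\qquad(\mathcal K_0y)^i_r=\sum_{s<r}Q_i^{r-1-s}B_iy^i_s .$$
Define
$$M=\mathbb E_i[C_iD_i]\succ0,\qquad P=\mathbb E_i[Q_i^R]=I-\tfrac{\eta R}2M,\qquad \mathcal W=M^{-1}\mathcal J^*\mathcal T .$$
Then $0\preceq P\preceq(1-\delta)I$, and solving (4) gives
$$v^+=Pv+\tfrac{\eta R}2\mathcal J^*\mathcal Ty=Pv+(I-P)\mathcal Wy. \tag{5}$$
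Hence $v^+=v$ if and only if $v=\mathcal Wy$. In that case $u=\mathcal Ky$, where
$$\mathcal K:=\mathcal K_0+\mathcal J\mathcal W .$$

**Lemma 2.**

1. *$\|\mathcal K\|\le1$, $\|\mathcal K_0\|\le1$, $\|\mathcal Jv\|\le|v|_M$ and $|\mathcal Wy|_M\le\|y\|$.*
2. *$\mathcal K^*=\mathcal T\mathcal K\mathcal T$ and $\mathcal K_0^*=\mathcal T\mathcal K_0\mathcal T$. In particular, $\langle y',\mathcal Ky\rangle$ is symmetric on static arrays.*
3. *For static $y$,*
$$q(y):=\langle y,\mathcal Ky\rangle=\mathbb E_i|y^i|^2_{I-D_i}+|\mathcal Wy|_M^2. \tag{6}$$
*Each of $\|\mathcal Ky\|^2$, $\|\mathcal K^*y\|^2$, $\|\mathcal K_0^*y\|^2$ and $|\mathcal Wy|_M^2$ is at most $q(y)$.*

*Proof.* For each client, use an orthonormal eigenbasis of $C_i$. In a coordinate with eigenvalue $c$, recursion (4) reads $u_{r+1}=(1-\beta)u_r+\beta y_r$, with $\beta=\eta c/2\in(0,1]$.

*Part 1.* Convexity gives $u_{r+1}^2-u_r^2\le\beta(y_r^2-u_r^2)$. Divide by $c$, sum over steps and coordinates, and average over clients:
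$$\mathbb E_i|C_i^{-1/2}u^i_R|^2-|v|^2\le\tfrac{\eta R}2\big(\|y\|^2-\|u\|^2\big).$$
The left side is nonnegative if $v=0$. By Jensen's inequality, it is also nonnegative if $v^+=v$. This bounds $\mathcal K_0$ and $\mathcal K$.

Since $Q_i^{2r}\preceq Q_i^r$, we have $\mathcal J^*\mathcal J\preceq M$. Thus $\mathcal JM^{-1/2}$ and its adjoint are contractions, which gives the other two bounds.

*Part 2.* The $(r,s)$ block of $\mathcal K_0$ is symmetric and depends only on $r-s$, so $\mathcal K_0^*=\mathcal T\mathcal K_0\mathcal T$. Also, $(\mathcal J\mathcal W)^*=\mathcal T\mathcal JM^{-1}\mathcal J^*=\mathcal T(\mathcal J\mathcal W)\mathcal T$.

*Part 3.* For static $y$, we have $(\mathcal K_0y)^i_r=(I-Q_i^r)y^i$ and $\mathcal J^*y=M\mathcal Wy$. These identities give (6), and they give $\|\mathcal K_0y\|^2\le\mathbb E_i|y^i|^2_{I-D_i}$. By part 2, $\|\mathcal K_0^*y\|=\|\mathcal K_0y\|$ and $\|\mathcal K^*y\|=\|\mathcal Ky\|$.

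It remains to bound $u=\mathcal Ky$. In each coordinate, the increments
$$u_{r+1}-u_r=\beta(y-u_r)=(1-\beta)^r(u_1-u_0)$$
all have the same sign. Hence $(u_r-u_0)(u_{r+1}-u_r)\ge0$, and summing over $r$ yields
$$\beta\sum_{r<R}u_r(y-u_r)\ge u_0(u_R-u_0).$$
Divide by $c$, sum over coordinates and average over clients:
$$\tfrac{\eta R}2\langle u,y-u\rangle\ge v^\top(v^+-v)=0 .$$
Thus $\|u\|^2\le\langle y,u\rangle=q(y)$. ∎

Carrying out the minimization in (2) gives
$$\Psi_R=\mathbb E_i|\psi_i|^2_{C_i^{-1}(I-D_i)}+\big|\mathbb E_i[D_i\psi_i]\big|^2_{M^{-1}} .$$
By (6), this is $q(y)$ for the static array $y^i=C_i^{-1/2}\psi_i$.

Put $\Gamma_i=C_i^{-1/2}G_i$, and let $\Gamma:\mathbb R^d\to\mathcal H$ send $\theta$ to the static array $(\Gamma_i\theta)$. The matrix $H:=\Gamma^*\mathcal K\Gamma$ is symmetric, and $q(\Gamma\theta)=|\theta|_H^2$. Lemma 1, applied with $\psi_i(0)=0$, gives
$$0\prec\mathcal I_R\preceq H\preceq\mathcal I_{\rm all}=\Gamma^*\Gamma . \tag{7}$$

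### A.2 Both Players

For $\xi\in\mathcal H$, consider local steps on $x=(\theta,a)$ of the form
$$x\mapsto A_ix+\begin{pmatrix}0\\ \eta C_i^{1/2}\xi^i_r\end{pmatrix},\qquad A_i=\begin{pmatrix}I&\alpha G_i^\top\\-\eta G_i&I-\frac\eta2C_i\end{pmatrix}. \tag{8}$$
A round is then a map $x\mapsto\mathsf Ax+\mathsf c(\xi)$, where $\mathsf A=\mathbb E_i[A_i^R]$ and $\mathsf c$ is linear.

**Lemma 3.** *The spectral radius of $\mathsf A$ is less than one. Let $L\xi$ be the $\theta$-component of the fixed point $(I-\mathsf A)^{-1}\mathsf c(\xi)$. Then $L\Gamma=I$ and*
$$\mathcal I_{\rm all}^{-1}\preceq L\Pi L^*\preceq LL^*\preceq(1-2\kappa)^{-2}H^{-1}. \tag{9}$$
*If $\xi$ is static and $\Gamma^*\mathcal K\xi=0$, then $|L\xi|_H\le\frac\kappa{1-2\kappa}\sqrt{q(\xi)}$.*

*Proof.* Put $v=a/2$, $u_r^i=\frac12C_i^{1/2}a_r^i$ and $h=2\alpha R$. A local step adds $2\alpha\Gamma_i^\top u_r^i$ to $\theta$. A round is therefore recursion (4) with
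$$y=\xi-\Gamma\theta-\mathcal Eu,\qquad \theta^+=\theta+h\Gamma^*u,\qquad(\mathcal Eu)_r^i:=2\alpha\Gamma_i\Gamma_i^\top\sum_{s<r}u^i_s .$$
By the definition of $\kappa$, we have $\|\mathcal E\|\le\kappa$ and $h\|\Gamma\|^2\le\kappa$.

*Stability.* Let $\xi=0$ and $e=v+\mathcal W\Gamma\theta$. Using (5),
$$\begin{aligned}
u&=\mathcal Je-\mathcal K\Gamma\theta-\mathcal K_0\mathcal Eu,\\
\theta^+&=(I-hH)\theta+hk,\qquad k:=\Gamma^*(\mathcal Je-\mathcal K_0\mathcal Eu),\\
e^+&=Pe-(I-P)\mathcal W\mathcal Eu+h\mathcal W\Gamma\Gamma^*u .
\end{aligned}$$
For any $\theta'$, we have $\theta'^\top k=(\mathcal W\Gamma\theta')^\top Me-\langle\mathcal K_0^*\Gamma\theta',\mathcal Eu\rangle$. Since $P$ commutes with $M$, Lemma 2 gives
$$\begin{aligned}
\|u\|&\le|e|_M+|\theta|_H+\kappa\|u\|,\\
|k|_{H^{-1}}&\le|e|_M+\kappa\|u\|,\\
|e^+|_M&\le(1-\delta)|e|_M+2\kappa\|u\| .
\end{aligned}$$
These follow from operator norm bounds between Hilbert spaces, so they also hold for complex vectors.

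Suppose that $\mathsf Ax=zx$ with $|z|\ge1$. Then $e^+=ze$, so $|e|_M\le2\kappa\|u\|/\delta$. Also, $((z-1)I+hH)\theta=hk$. Each eigenvalue $\ell$ of $H$ satisfies $0<h\ell\le\kappa<1$, so $|z-1+h\ell|\ge h\ell$. It follows that $|\theta|_H\le|k|_{H^{-1}}$. Combining the bounds,
$$\|u\|\le2|e|_M+2\kappa\|u\|\le(6\kappa/\delta)\|u\| .$$
Assumption 1 forces $u=0$. Then $e=0$ and $\theta=0$, so $x=0$.

*The fixed point.* The condition $v^+=v$ gives $u=\mathcal Ky$. Therefore $u=\mathcal K_\gamma(\xi-\Gamma\theta)$, where
$$\mathcal K_\gamma=\mathcal K(I+\mathcal E\mathcal K)^{-1}=\mathcal K-\mathcal K(I+\mathcal E\mathcal K)^{-1}\mathcal E\mathcal K .$$
For static $y$ and $y'$, Lemma 2 yields
$$|\langle y',(\mathcal K_\gamma-\mathcal K)y\rangle|\le\frac{\kappa\sqrt{q(y)q(y')}}{1-\kappa},\qquad\|\mathcal K_\gamma^*y\|\le\frac{\sqrt{q(y)}}{1-\kappa}. \tag{10}$$
So $F=H^{-1/2}\Gamma^*\mathcal K_\gamma\Gamma H^{-1/2}$ satisfies $\|F-I\|\le\frac\kappa{1-\kappa}$, and $\|F^{-1}\|\le\frac{1-\kappa}{1-2\kappa}$. The condition $\theta^+=\theta$ reads $\Gamma^*u=0$, whence
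$$L=(\Gamma^*\mathcal K_\gamma\Gamma)^{-1}\Gamma^*\mathcal K_\gamma,\qquad H^{1/2}L=F^{-1}H^{-1/2}\Gamma^*\mathcal K_\gamma . \tag{11}$$

Clearly $L\Gamma=I$. The second bound in (10) gives $\|H^{1/2}L\|\le(1-2\kappa)^{-1}$, which is the last inequality in (9). The other two follow from $\Gamma(\Gamma^*\Gamma)^{-1}\Gamma^*\preceq\Pi\preceq I$.

Finally, if $\xi$ is static and $\Gamma^*\mathcal K\xi=0$, the first bound in (10) gives $|H^{-1/2}\Gamma^*\mathcal K_\gamma\xi|\le\frac\kappa{1-\kappa}\sqrt{q(\xi)}$. Multiplying by $\|F^{-1}\|$ completes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 1

FedGDA on (1) is recursion (8) with the static array $\xi^i=C_i^{-1/2}\psi_i(0)$. By Lemma 3, it converges geometrically to its unique fixed point, and $\hat\theta=L\xi$.

Let $\theta_\star$ be the unique minimizer of $\Psi_R(\theta)=q(\xi-\Gamma\theta)$, and put $\xi'=\xi-\Gamma\theta_\star$. Then $\Gamma^*\mathcal K\xi'=0$ and $\hat\theta-\theta_\star=L\xi'$. Therefore
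$$\Psi_R(\hat\theta)=q(\xi')+|L\xi'|_H^2\le\Big(1+\frac{\kappa^2}{(1-2\kappa)^2}\Big)\Psi_R(\theta_\star).$$
If all $\psi_i(\theta_0)$ vanish, then $\xi=\Gamma\theta_0$, so $\hat\theta=\theta_0$. ∎

### B.2 Proof of Theorem 2

For batch $r$ of client $i$, write
$$\hat\psi(\theta,w)=\mathbb E_{S_r}[\phi\,(Y-g)],\qquad \hat G(\theta,w)=\mathbb E_{S_r}[\phi\,\nabla_\theta g^\top],\qquad \hat C(\theta,w)=\mathbb E_{S_r}[\phi\phi^\top(Y-g)^2],$$
and put $\xi_r^i=C_i^{-1/2}\hat\psi(\theta_0,w_1)$. Let $s_n$ be the maximum over $i$ and $r$ of
$$|\hat\psi(\theta_0,w_1)|+\|\hat G(\theta_0,w_1)-G_i\|+\|\hat C(\theta_0,w_1)-C_i\|+\sup_w\|\partial_w\hat\psi(\theta_0,w)\|,$$
where $w$ ranges over the ball in Assumption 3.

We have $s_n=O_p(n^{-1/2})$. For the first three terms this is Chebyshev's inequality. For the last, $\partial_w\phi(Z;w)\epsilon$ has mean zero and is bounded and uniformly Lipschitz in $w$. Such a class, indexed by a bounded Euclidean set, is Donsker (van der Vaart, 1998, Example 19.7).

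Put $x=(\theta-\theta_0,a)$. By Lemma 3, there is a norm $|\cdot|_*$ in which $\mathsf A$ has norm at most some $\varrho\in(0,1)$. Define
$$\sigma_t=|x_t|_*+s_n,\qquad\Delta_t=\sigma_t+|w_t-w_1| .$$
All constants below are deterministic and independent of $n$ and $t$.

**Claim 1.** *There are $c_1,\Delta_*>0$ such that $\Delta_t\le\Delta_*$ implies*
$$|x_{t+1}-\mathsf Ax_t-\mathsf c(\xi)|_*\le c_1\sigma_t\Delta_t,\qquad|w_{t+1}-w_t|\le c_1\sigma_t^2. \tag{12}$$

A local step changes $\theta$, $a$ and $w$ by, respectively,
$$\alpha\hat G(\theta,w)^\top a,\qquad \eta\big(\hat\psi(\theta,w)-\tfrac12\hat C(\theta_t,w)a\big),\qquad \eta\nabla_w\big(a^\top\hat\psi(\theta,w)-\tfrac14a^\top\hat C(\theta_t,w)a\big).$$
Suppose that the local state has $x=O(\sigma_t)$ and $w-w_1=O(\Delta_t)$. For small $\Delta_*$ it lies in the ball of Assumption 3, and Taylor's theorem gives
$$\hat\psi(\theta,w)=C_i^{1/2}\xi_r^i-G_i(\theta-\theta_0)+O(\sigma_t\Delta_t),$$
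$$\hat G=G_i+O(\Delta_t),\qquad\hat C=C_i+O(\Delta_t),\qquad\partial_w\hat\psi=O(\sigma_t),\qquad\partial_w\hat C=O(1).$$
So the step in $x$ differs from (8) by $O(\sigma_t\Delta_t)$, and $w$ moves by $O(\sigma_t^2)$. The new state again satisfies the supposition, with larger constants. Induction over the $R$ steps, followed by averaging, proves the claim.

**Claim 2.** *If $|x_1|_*$ is below a fixed constant, then with probability tending to one, for all $t\le T$,*
$$\sigma_t\le\varrho_1^{t-1}|x_1|_*+c_2s_n,\qquad\Delta_t\le c_3\big(|x_1|_*+s_n+Ts_n^2\big)\le\Delta_*, \tag{13}$$
*where $\varrho_1=(1+\varrho)/2$.*

Shrink $\Delta_*$ so that $c_1\Delta_*\le\varrho_1-\varrho$, and suppose that $\Delta_j\le\Delta_*$ for all $j<t$. Since $\mathsf c(\xi)=O(s_n)$, (12) gives $|x_{j+1}|_*\le\varrho_1|x_j|_*+O(s_n)$. This proves the first bound up to time $t$.

Summing the second inequality in (12) gives $|w_t-w_1|=O(|x_1|_*^2+Ts_n^2)$, which proves the second bound when $|x_1|_*\le1$. Now $s_n+Ts_n^2=o_p(1)$, because $T=o(n)$. If also $|x_1|_*\le\Delta_*/(2c_3)$, then $\Delta_t\le\Delta_*$ on an event that does not depend on $t$ and has probability tending to one. This closes the induction.

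*Part 1* follows from (13), because $\varrho_1^T$ decays faster than every power of $n$.

*Part 2.* Now (13) gives $\max_{t\le T}\Delta_t=o_p(1)$. Let $x_\star=(I-\mathsf A)^{-1}\mathsf c(\xi)$. By (12) and (13),
$$|x_T-x_\star|_*\le\varrho^{T-1}|x_1-x_\star|_*+c_1\max_{t\le T}\Delta_t\sum_{t<T}\varrho^{T-1-t}\sigma_t=o_p(n^{-1/2}),$$
since the sum is $O(T\varrho_1^T+s_n)$. Thus $\theta_T-\theta_0=L\xi+o_p(n^{-1/2})$.

By the central limit theorem, $\sqrt n\,\xi$ has a centred Gaussian limit in the finite-dimensional space $\mathcal H$. Its covariance depends on the schedule.

- In the single-epoch schedule, the $\xi_r^i$ are independent with covariance $\frac R{p_in}I$. Then $n\operatorname{Var}\langle y,\xi\rangle=\|y\|^2$, so $V=LL^*$.
- In the full-batch schedule, $\xi$ is static and the $\xi^i$ are independent with covariance $\frac1{p_in}I$. Then $n\operatorname{Var}\langle y,\xi\rangle=\|\Pi y\|^2$, so $V=L\Pi L^*$.

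In both cases, (7) and (9) give (3).

*Part 3.* If $R=1$, then $\mathcal E=0$ and $\mathcal K=\mathcal J(\mathcal J^*\mathcal J)^{-1}\mathcal J^*$ is an orthogonal projection. By (11), $V=H^{-1}=\mathcal I_{\rm game}^{-1}$.

If $\mu=1$, then $Q_i=0$, the $C_i$ coincide, and $\lambda_R=1-1/R$. For static $y$, we have $(\mathcal Ky)_0^i=\bar y$ and $(\mathcal Ky)^i_r=y^i$ for $r\ge1$. Hence
$$\|\mathcal K^*y\|^2=q(y)=\tfrac1R|\bar y|^2+\lambda_R\,\mathbb E_i|y^i|^2,$$
so $\Gamma^*\mathcal K\mathcal K^*\Gamma=H=\mathcal I_R$. As $\gamma\to\infty$, we have $\mathcal K_\gamma\to\mathcal K$, and therefore $LL^*\to\mathcal I_R^{-1}$. ∎

### B.3 Proof of Theorem 3

*Part 1.* We keep all bounds uniform in $b$, for use in Theorem 4. With $x=(\theta-\theta_0,a)$, step $r$ at client $i$ is exactly $x\mapsto\hat A_r^ix+e_r^i$. Here $\hat A_r^i$ is $A_i$ with $G_i$ and $C_i$ replaced by their batch versions, the latter evaluated at $\tilde\theta$, and $e_r^i=(0,\eta\,\mathbb E_{S_r}[\phi\epsilon])$.

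A round is $x\mapsto\hat{\mathsf A}x+\hat{\mathsf c}$, where $\hat{\mathsf A}$ and $\hat{\mathsf c}$ are the averages over the $N$ clients of
$$\hat A^i_{R-1}\cdots\hat A^i_0\qquad\text{and}\qquad\mathsf c^i=\sum_s\hat A^i_{R-1}\cdots\hat A^i_{s+1}e^i_s .$$
Both are polynomials in $\tilde\theta$ of degree at most $2R$. Their coefficients are bounded and i.i.d. across clients.

Take a deterministic value of $\tilde\theta$ and condition on the client's distribution. Disjoint batches are independent, and $e_s^i$ has mean zero. So $\mathsf c^i$ has mean zero for every such value, and hence so does each of its coefficients. These coefficients are $O(\sum_s|e_s^i|)$, so their fourth moments are $O(b^{-2})$. At $\tilde\theta=\theta_{\rm ref}$, the matrix product has conditional mean $A_i^R$.

Applying Chebyshev's inequality to each coefficient gives
$$\hat{\mathsf A}\xrightarrow{p}\mathsf A,\qquad\hat{\mathsf c}(\tilde\theta)=\hat{\mathsf c}(\theta_{\rm ref})+o_p\big((Nb)^{-1/2}\big)=O_p\big((Nb)^{-1/2}\big).$$
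By Lemma 3, $\hat{\mathsf A}$ has spectral radius less than one with probability tending to one. The iteration then converges from every start to $(I-\hat{\mathsf A})^{-1}\hat{\mathsf c}$. Writing $\mathsf N$ for the first $d$ rows of $(I-\mathsf A)^{-1}$, we obtain
$$\hat\theta-\theta_0=\frac1N\sum_{i=1}^N\mathsf N\,\mathsf c^i(\theta_{\rm ref})+o_p\big((Nb)^{-1/2}\big). \tag{14}$$
This proves part 1.

*Part 2.* At every client, let $Z$ and $\epsilon$ be independent uniform signs. For a small $\rho>0$, put
$$X=\rho(Z+\epsilon),\qquad Y=\epsilon,\qquad\chi(x)=x,\qquad\phi(z)=z/\sqrt\eta,\qquad\tilde\theta=\theta_0=0 .$$
Then $B_i=\frac12$, $\mathcal I_{\rm game}=\mathcal I_{\rm all}=\rho^2$ and $\kappa=2\alpha R\rho^2$. The assumptions hold for small $\rho$. The solution of the game is $\sum ZY/\sum ZX$, which is consistent.

Let $\zeta_r=\mathbb E_{S_r}[Z\epsilon]$. Then $\mathbb E\zeta_r=0$ and $\mathbb E[\zeta_s\zeta_r]=|S_s\cap S_r|/b^2$. In the variables $\vartheta=\rho\theta$ and $u=a/(2\sqrt\eta)$, the local steps are
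$$u_{r+1}=\tfrac12u_r+\tfrac12\big(\zeta_r-(1+\zeta_r)\vartheta_r\big),\qquad\vartheta_{r+1}=\vartheta_r+\tfrac\kappa R(1+\zeta_r)u_r .$$
Let $(\vartheta,u)$ be the server state and $e=u+\vartheta$. In the next two displays, $O(\cdot)$ bounds the coefficients of an affine function of this state. We have
$$u_r=-\vartheta+2^{-r}e+(1-\vartheta)\sum_{s<r}2^{s-r}\zeta_s+O(\kappa).$$
The expected round map is therefore
$$e^+=2^{-R}e+O(\kappa),\qquad\vartheta^+=\vartheta+\kappa\Big[\omega-(1+\omega)\vartheta+\frac eR\sum_{r<R}2^{-r}\Big]+O(\kappa^2),$$
where
$$\omega=\frac1{Rb^2}\sum_{s<r}2^{s-r}|S_s\cap S_r|>0 .$$

The eigenvalues of this map are $2^{-R}+O(\kappa)$ and $1-\kappa(1+\omega)+O(\kappa^2)$. Its fixed point has $\vartheta=\omega/(1+\omega)+O(\kappa)$. For small $\rho$, the map is thus stable and its fixed point has $\vartheta\ne0$.

By the law of large numbers, the coefficients of the empirical round map converge to those of the expected one. Hence, with probability tending to one, FedGDA converges, and $\hat\theta$ tends in probability to a nonzero constant. ∎

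### B.4 Proof of Theorem 4

*Part 1.* Define $V_b=Rb\operatorname{Cov}(\mathsf N\mathsf c^i)$, with $\mathsf c^i$ evaluated at $\theta_0$, and put $\mathsf l^i=\sum_sA_i^{R-1-s}e^i_s$. Given the client's distribution and the records in batch $s$, both $\mathsf c^i$ and $\mathsf l^i$ have mean $A_i^{R-1-s}e_s^i$. So $\mathsf c^i-\mathsf l^i$ is uncorrelated with $\mathsf l^i$, and
$$V_b=Rb\operatorname{Cov}(\mathsf N\mathsf l^i)+Rb\operatorname{Cov}\big(\mathsf N(\mathsf c^i-\mathsf l^i)\big). \tag{15}$$

Let $\Lambda_s^i=R\,\mathsf NA_i^{R-1-s}\binom0{\eta C_i^{1/2}}$. Then
$$L\xi=\mathbb E_i\frac1R\sum_s\Lambda^i_s\xi^i_s,\qquad\mathsf N\mathsf l^i=\frac1R\sum_s\Lambda^i_sC_i^{-1/2}\,\mathbb E_{S_s}[\phi\epsilon].$$
The first term of (15) is therefore $\mathbb E_i\frac1R\sum_s\Lambda_s^i(\Lambda_s^i)^\top=LL^*=:V$. It satisfies (3) by (7) and (9).

For the second term,
$$\mathsf c^i-\mathsf l^i=\sum_s\big(\hat A^i_{R-1}\cdots\hat A^i_{s+1}-A_i^{R-1-s}\big)e^i_s . \tag{16}$$
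In each summand the two factors are conditionally independent, and each has conditional second moment $O(1/b)$. So the second term of (15) is $O(1/b)$.

Finally, $V_b\succeq\mathcal I_{\rm all}^{-1}\succ0$, and $\sqrt b\,\mathsf c^i$ has fourth moments bounded uniformly in $b$. Lyapunov's central limit theorem applied to (14) gives the limit law for every sequence $b_N$.

*Part 2.* Here $\alpha\le\eta^2$, and all constants are uniform in $\eta\le1$, $\gamma$ and $b$. Take $\mu=\eta c_0/2$. Then $\delta\ge\mu$, $\lambda_R\ge\mu/2$ and $\kappa=O(\eta^2)$, so Assumptions 1 and 2 hold for small $\eta$. Replacing $\lambda_R$ by $\mu/2$ in (3) and expanding,
$$V\preceq\mathcal I_{\rm game}^{-1}-\frac{\eta c_0}4\,\mathcal I_{\rm game}^{-1}(\mathcal I_{\rm all}-\mathcal I_{\rm game})\mathcal I_{\rm game}^{-1}+O(\eta^2)I. \tag{17}$$

It remains to show that the second term of (15) is $O(\eta^2)$. Write $A_i=I-\Sigma J_i$ and $\hat A_r^i=I-\Sigma\hat J_r^i$, where
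$$\Sigma=\begin{pmatrix}\alpha I&0\\0&\eta I\end{pmatrix},\qquad J_i=\begin{pmatrix}0&-G_i^\top\\G_i&\frac12C_i\end{pmatrix}.$$
When a product of these matrices is expanded, every term other than $I$ has $\Sigma$ as its leftmost factor. Hence
$$I-\mathsf A=R\,\Sigma\big(\bar J+O(\eta)\big),$$
and each bracket in (16) equals $\Sigma$ times a matrix of norm $O(\sum_{r>s}\|\hat J^i_r-J_i\|)$.

The matrix $\bar J$ is invertible, because $\bar C\succ0$ and its Schur complement is $2\mathcal I_{\rm game}\succ0$. The factors $\Sigma$ cancel in $(I-\mathsf A)^{-1}(\mathsf c^i-\mathsf l^i)$, and $e_s^i$ carries a factor $\eta$. Thus
$$\mathbb E\big|\mathsf N(\mathsf c^i-\mathsf l^i)\big|^2=O(\eta^2/b^2),$$
and $V_b\preceq V+O(\eta^2)I$ uniformly in $b\ge1$. The term of order $\eta$ in (17) is negative definite. Therefore $V_b\prec\mathcal I_{\rm game}^{-1}$ for all sufficiently small $\eta$ and every $b\ge1$. ∎
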